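# How Far Must Volume Thresholds Be Lowered to Make Buyer Coalitions Stable?

Claude

*Autonomous unpublished manuscript*

## Abstract

Buyers who pool their orders for bundles under volume discounts may be unable to reach any agreement from which no subgroup wants to defect. We ask by what factor $\alpha$ sellers must lower their volume thresholds for the coordinated purchase so that a stable agreement always exists. There are $n$ buyers, bundles contain at most $Q$ products, and unit prices are arbitrary non-increasing functions of the volume.

With side payments, $\alpha=O(\log n\,\log 2Q)$ suffices, and the agreement yields at least the optimal surplus at list prices. This order is optimal for every fixed $Q$ and for $(\log_2 n)^2\le Q\le 2^{\sqrt n}$.

Without side payments, a polylogarithmic factor is sufficient and necessary for every fixed $Q$. The upper bound is $O(\log^{2Q}n)$, and the lower bound is $\Omega((\log n/\log\log n)^{1/4})$ already for $Q=1$. When all products have one price break at the same volume, no constant factor suffices for $Q=2$. For $Q=1$ and $g$ such products, a factor $O(\log^2 g)$ suffices, and no factor below 3 works for all $g$.

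**Keywords:** Coalition formation, volume discounts, core, near-feasible stability

## 1. Introduction

Group-buying platforms let many small buyers reach wholesale prices together. A coordinator collects reservation prices for bundles and proposes who buys what. The unit price of each product then depends on the total quantity ordered. Dávila-Gálvez, Labbé, Marianov, Ordóñez and Semet [6] give mixed-integer formulations that maximize the surplus in this *Combinatorial Coalition Formation* (CCF) problem. In the process they describe, buyers may reject a proposal, and the coordinator revises it until it is accepted.

This process need not end, since every proposal may be opposed by a subgroup that can do better. However, the coordinator also bargains with the sellers. A seller may grant the platform a discount before the listed volume has been reached, while a defecting group has to earn any further discount at the listed volume.

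We study how large such a concession must be. No constant factor is enough, with or without side payments. For bundles of bounded size, a factor polylogarithmic in the number of buyers is always enough, whatever the number of products, the price functions and the reservation prices.

### 1.1. Related work

Stable division of the surplus has been an objective of CCF since its introduction. Li and Sycara [13] treat linearly decreasing prices, and [14] proposes a heuristic based on cost sharing. Lu and Boutilier [15] study the stability of single-product purchases with and without transfers. Bundle discounts are considered in [5], where a deviating buyer loses access to discounts.

One known remedy for an empty core is a monetary subsidy [2]. The link between cores and linear programming is classical [9, 17]. The remedy studied here, relaxing feasibility constraints, follows the near-feasible matchings of Nguyen and Vohra [16]. Volume thresholds resemble the lower quotas of [4], which can also destroy stability.

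The closest work is that of Fish, Gonczarowski and Hart [8]. In their model, each agent uses her favorite offered good among $g$ goods. A menu is $(t,u)$-*stable* if each offered good has at least $t$ users and no other good would attract $u$ users. They ask how large $u/t$ must be to guarantee a stable menu. The best bounds known to us are due to Fish [7]: up to rounding, $8/3$ is necessary and $g/2+\log_2(g+1)$ is sufficient. Their model is our case of single-product bundles with one common threshold and no side payments.

Jiang, Munagala and Wang [12] prove that constant-factor stable committees always exist. We use their theorem as a subroutine. It controls only the total cost of a committee, whereas each discount needs its own buyers. It also does not let a deviating group combine new discounts with those already granted.

### 1.2. Our contribution

Table 1 summarizes the results. With side payments, the required factor is $\Theta(\log n)$ for bounded bundles and $\Theta(\log^2 n)$ for $Q=n^{\Theta(1)}$. Without side payments, it is $(\log n)^{\Theta(1)}$ for every fixed $Q$. To our knowledge, these are the first such bounds for bundles. The last row improves both bounds of [7] for large $g$.

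| Setting | Necessary in some market | Sufficient in every market |
|---|---|---|
| Side payments, fixed $Q$ | $\Omega(\log n)$ | $O(\log n)$ |
| Side payments, $(\log_2 n)^2\le Q\le2^{\sqrt n}$ | $\Omega(\log n\log Q)$ | $O(\log n\log Q)$ |
| No side payments, $Q=1$ | $\Omega((\log n/\log\log n)^{1/4})$ | $O(\log^2n)$ |
| No side payments, fixed $Q\ge2$ | $\Omega((\log n/\log\log n)^{1/2})$ | $O(\log^{2Q}n)$ |
| No side payments, one common threshold, $Q=2$ | unbounded | $O(\log^4 n)$ |
| No side payments, one common threshold, $Q=1$ | $3-o(1)$ as $g\to\infty$ | $O(\log^2g)$ |

*Table 1: The concession factor needed for stability.*

The upper bounds are existence results, and we do not claim polynomial-time algorithms. Without side payments, the exponents of our upper and lower bounds do not match.

### 1.3. Outline of paper

Section 2 defines the problem. Section 3 treats agreements with side payments, and Section 4 treats agreements without them. Section 5 concludes.

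## 2. Problem definition

### 2.1. Problem description

A *market* has a set $\mathcal J$ of $n$ buyers and a finite set $\mathcal K$ of products. Product $k$ has a non-increasing unit price function $p_k:[0,\infty)\to\mathbb R_{\ge0}$. Buyer $j$ has a list of bundles, each a set of at most $Q$ products, and a reservation price $r_j(b)$ for each listed bundle $b$. She may also take the empty bundle, with $r_j(\emptyset)=0$. Once each buyer $j$ is given a bundle $b_j$, we write $z_k$ for the number of buyers of product $k$.

For $\alpha\ge1$, an *$\alpha$-agreement* consists of bundles $b_j$ and *credited volumes* $x_k$ satisfying
$$0\le x_k\le\alpha z_k\qquad(k\in\mathcal K).$$
Product $k$ is sold at price $p_k(x_k)$. The utility of buyer $j$ is $r_j(b_j)-\sum_{k\in b_j}p_k(x_k)$, and the *surplus* is the sum of the utilities. For step price functions, this allows each threshold to be lowered by a factor of up to $\alpha$.

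We consider two notions of stability.

- **With side payments.** Let $v(S)$ be the largest surplus that the buyers in $S$ can obtain alone at list prices. An agreement is *core-stable* if its surplus can be divided into payoffs $y_j$ with $\sum_{j\in S}y_j\ge v(S)$ for all $S\subseteq\mathcal J$. In particular, its surplus is at least the CCF optimum $v(\mathcal J)$.
- **Without side payments.** A non-empty coalition may choose new bundles while the other buyers keep theirs. If the resulting volumes are $z'_k$, product $k$ costs $\min\{p_k(x_k),p_k(z'_k)\}$. Thus granted prices remain available to everyone. An agreement is *price-stable* if no such deviation strictly benefits every member of the coalition.

Let $\alpha^{\rm core}(n,Q)$ be the infimum of the $\alpha$ for which every market with at most $n$ buyers and bundle size at most $Q$ has a core-stable $\alpha$-agreement. Define $\alpha^{\rm price}(n,Q)$ in the same way for price-stability.

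### 2.2. Threshold markets

Our lower bounds use *threshold markets*. Product $k$ costs 2 below a threshold $a_k$ and 0 from $a_k$ on, and reservation prices of listed bundles lie in $(0,1]$. Distinct reservation prices can encode any strict ranking of a buyer's list.

Call $k$ *open* if $x_k\ge a_k$, and *closed* otherwise. Every price-stable $\alpha$-agreement has the following properties.

- **(F1)** Each buyer holds her favorite listed bundle of open products, or nothing if there is none.
- **(F2)** Each open product $k$ has at least $a_k/\alpha$ buyers.
- **(F3)** For each closed product $k$, fewer than $a_k$ buyers prefer some bundle made of $k$ and open products to what they hold.

For $Q=1$, strict rankings, a common threshold $u$ and $\alpha=u/t$, these properties say exactly that the open products form a $(t,u)$-stable menu.

#### 2.2.1. Example

Let $\nu\ge2$, and take products $w_1,\dots,w_\nu,c_1,\dots,c_\nu$, all with threshold $\nu$. For each $i$, buyer $i$ ranks $\{c_i\}$ above $\{w_1,\dots,w_\nu\}$, and buyer $i'$ wants only $\{w_i,c_1,\dots,c_\nu\}$. Suppose that a price-stable $\alpha$-agreement exists with $\alpha<\nu$. Then each open product has at least two buyers.

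If every $c_i$ is open, each buyer $i$ takes $c_i$. Every $w_i$ is then closed, so $c_i$ has only one buyer, a contradiction. Hence some $c_i$ is closed, no buyer $i'$ is served, and all $c_i$ are closed.

If all $w_i$ are open, the buyers $i'$ gain by deviating together. Otherwise, the buyers $i$ do. Therefore
$$\alpha^{\rm price}(n,Q)\ge\min\{Q-1,\lfloor n/2\rfloor\}.$$
Without side payments, some restriction on the bundle size is thus unavoidable.

## 3. Agreements with side payments

**Theorem 1.** *For $n\ge2$ and $Q\ge1$,*
$$\tfrac12\lfloor\log_2n\rfloor\le\alpha^{\rm core}(n,Q)=O(\log n\,\log 2Q).$$
*If $(\log_2n)^2\le Q\le2^{\sqrt n}$, then $\alpha^{\rm core}(n,Q)=\Theta(\log n\log Q)$.*

By the Bondareva–Shapley duality [17], the least total payoff that satisfies all coalitions is
$$v^*=\max\Big\{\sum_S\mu_Sv(S):\ \mu\ge0,\ \sum_{S\ni j}\mu_S=1\ \ (j\in\mathcal J)\Big\}.$$
An agreement is therefore core-stable if and only if its surplus is at least $v^*$. We must round an optimal $\mu$ with no loss in value.

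We use the following form of the Lovász local lemma. It is [10, Theorem 1.1] with all weights equal to $1/(2d)$.

**Lemma 1.** *Consider finitely many bad events determined by independent random variables. Suppose that each has probability at most $1/(4d)$ and shares variables with at most $d$ bad events. Then, with positive probability, none occurs. Conditioning on this at most doubles the probability of any event that shares variables with at most $d$ bad events.*

### 3.1. Upper bound

*Proof.* Fix an optimal $\mu$. For each $S$ in its support, fix an optimal purchase of $S$, with bundles $b_{jS}$, utilities $u_{jS}$ and volumes $z_{kS}$. The rounding has three steps.

**Sampling coalitions.** Let $m_j$ be the largest number such that the coalitions $S\ni j$ with $u_{jS}\ge m_j$ have $\mu$-weight at least $1/8$. Those with $u_{jS}>m_j$ then have weight less than $1/8$.

Let $L=\lceil C\ln(2n)\rceil$ for a large absolute constant $C$. Sample each $S$ independently with probability $\min\{1,L\mu_S\}$. Put $w_S=\max\{\mu_S,1/L\}$ if $S$ is sampled, and $w_S=0$ otherwise. Thus $\mathbb E w_S=\mu_S$.

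Call the sample *good* if every buyer $j$ belongs to a sampled $S$ with $u_{jS}\ge m_j$ and satisfies
$$\sum_{S\ni j:\,u_{jS}>m_j}w_S\le\frac14,\qquad\sum_{S\ni j}w_S\le4 .$$
Each $w_S$ is either deterministic or takes values in $\{0,1/L\}$. By Chernoff bounds, each of these $3n$ conditions fails with probability $e^{-\Omega(L)}$. The same holds conditionally on one given coalition being sampled, since this adds at most $1/L$ to each sum. Hence the sample is good with probability at least $1/2$, with or without such conditioning.

For a good sample, define a fractional assignment $\varphi$. For $j\in S$, start with $\varphi_{jS}=2w_S$ if $u_{jS}>m_j$, and $\varphi_{jS}=w_S/8$ otherwise. These numbers sum to at most 1 for each buyer. Put her remaining weight on a sampled $S$ with $u_{jS}\ge m_j$.

Write
$$P(w)=\sum_Sw_S\sum_{j\in S}(u_{jS}-m_j)^+,\qquad N(w)=\sum_Sw_S\sum_{j\in S}(m_j-u_{jS})^+ .$$
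The value $V=\sum\varphi_{jS}u_{jS}$ is at least $\sum_jm_j+2P(w)-N(w)/8$, while $v^*=\sum_jm_j+P(\mu)-N(\mu)$.

The conditional estimate gives $\mathbb E[P(w)\mathbf 1_{\rm good}]\ge P(\mu)/2$. Also, $\mathbb E[N(w)\mathbf 1_{\rm good}]\le N(\mu)$. Since $\Pr[\text{good}]\ge1/2$,
$$\mathbb E[(V-v^*)\mathbf 1_{\rm good}]\ge P(\mu)-\tfrac18N(\mu)-\Pr[\text{good}]\,\big(P(\mu)-N(\mu)\big)\ge0 .$$
Fix a good sample with $V\ge v^*$. The fractional volume $\zeta_k=\sum_{j,S:\,k\in b_{jS}}\varphi_{jS}$ satisfies
$$z_{kS}\le8L\,\zeta_k\quad\text{for every sampled }S.\tag{1}$$

**Rounding to multiples of $1/R$, where $R=2Q$.** We use the method of Beck and Fiala [3]. Suppose that $F>0$ of the numbers $R\varphi_{jS}$ are non-integral, and freeze the others. Preserve the total of each buyer, and the volume of each product that occurs in more than $2Q$ non-integral variables.

A buyer with a non-integral variable has at least two, so the buyers impose at most $F/2$ equations. Each variable involves at most $Q$ products, so the products impose fewer than $F/2$. We can therefore move in a direction that preserves these equations and does not decrease $V$, until another variable becomes integral.

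Repeating this gives an assignment $\varphi'$ with $R\varphi'$ integral and value at least $v^*$. After a product's equation is dropped, at most $2Q$ of its entries $\varphi_{jS}$ change, each by less than $1/R$. The new volumes thus satisfy $\zeta'_k\ge\zeta_k-1$.

**Choosing one bundle per buyer.** Give buyer $j$ exactly $R\varphi'_{jS}$ *tickets* with bundle $b_{jS}$ and value $u_{jS}$, so that she has $R$ tickets in all. Designate one of her most valuable tickets. Independently of the other buyers, she draws each non-designated ticket with probability $1/(2R)$, and the designated one otherwise.

Let $h$ be the least positive integer with $e^{h/2}\ge16Q^3h$, so $h=O(\log2Q)$. From the $R\zeta'_k$ tickets containing product $k$, form $\lfloor\zeta'_k/h\rfloor$ disjoint groups of $Rh$ tickets. The bad event of a group is that none of its tickets is drawn. It has probability at most $e^{-h/2}$.

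A group involves at most $Rh$ buyers, and a buyer occurs in at most $RQ$ groups. Lemma 1 applies with $d=R^2Qh=4Q^3h$. Conditionally on avoiding all bad events, each non-designated ticket has probability at most $1/R$. Each buyer's expected value is then at least her value under $\varphi'$.

Consequently, some draw avoids all bad events and has value at least $v^*$. Its volumes satisfy $z_k\ge\lfloor\zeta'_k/h\rfloor$. Whenever $z_k\ge1$, this gives $\zeta_k\le h(z_k+1)+1\le3hz_k$.

Set $\alpha=24Lh$ and $x_k=\alpha z_k$. By (1), every purchased product has $x_k\ge z_{kS}$ for all sampled $S$. Each buyer's utility is thus at least the value of her ticket, and the surplus is at least $v^*$. ∎

### 3.2. Lower bounds

*Proof.* We start from the standard integrality gap for set cover [18]. Let $d=\lfloor\log_2n\rfloor$. The buyers are the non-zero vectors of $\mathbb F_2^d$. For each non-zero $a$, let $E_a=\{j:a\cdot j=1\}$, a set of size $s=2^{d-1}$.

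Let $\mathcal F_a$ be a family of subsets of $E_a$ that covers $E_a$. Form a threshold market with a product $(a,P)$ of threshold $|P|$ for each $P\in\mathcal F_a$. Each buyer $j\in E_a$ has reservation price 1 for her *$a$-bundle* $\{(a,P):j\in P\}$.

Then $v(E_a)=s$. Every buyer lies in equally many sets $E_a$, so $v^*\ge2^d-1$. A core-stable agreement must therefore serve every buyer at price 0.

The vectors $a$ whose bundles are used span $\mathbb F_2^d$, since otherwise some buyer is orthogonal to all of them. Hence, for some $a$, the set $S$ of buyers holding an $a$-bundle satisfies
$$0<|S|\le2s/d .$$
With $\mathcal F_a=\{E_a\}$, the bundles are singletons and $\alpha|S|\ge s$. This proves $\alpha\ge d/2$.

For the second bound, let $n$ be large, and put $w=\lfloor d/4\rfloor$ and $r=\lfloor(\log_2Q)/8\rfloor$. Since $Q\le2^{\sqrt n}$, we have $2rw<s$. Arrange $E_a$ on a cycle. For each $j\in E_a$, divide the $2rw$ positions following $j$ into $2r$ blocks of length $w$. Let $\mathcal F_a$ contain every set formed by some $j$ and $r$ of its blocks. Bundles have size at most $(rw+1)4^r\le Q$, because $d\le\sqrt Q$.

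For each member of $S$, measure the forward distance to the $(r+1)$-st next member, going around the cycle repeatedly if necessary. These distances average $(r+1)s/|S|>2rw$. So some $j\in S$ has at most $r$ members of $S$ in its blocks, and at least $r$ of its blocks avoid $S$.

The corresponding product has threshold $rw+1$, is bought only by $j$, and must be open. Thus $\alpha\ge rw+1=\Omega(\log n\log Q)$. ∎

## 4. Agreements without side payments

The rounding above asks some buyers to accept inferior bundles in return for compensation. Without side payments, each buyer must receive her best bundle at the granted prices. Granting one discount may then remove the customers of another. It may also create demand for complementary products.

**Theorem 2.** *For every fixed $Q$, $\alpha^{\rm price}(n,Q)=O(\log^{2Q}n)$. Moreover,*
$$\alpha^{\rm price}(n,1)=\Omega\bigg(\Big(\frac{\log n}{\log\log n}\Big)^{1/4}\bigg),\qquad \alpha^{\rm price}(n,2)=\Omega\bigg(\Big(\frac{\log n}{\log\log n}\Big)^{1/2}\bigg).$$

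### 4.1. Existence

We first work in a more general model. There is a finite set of *items* with costs $q_i\ge q_{\min}>0$, and $q(A)=\sum_{i\in A}q_i$. Each buyer has finitely many *options*. An option has a value and requires a set of at most $Q$ items. Each buyer has an option that requires no item.

Let $u_j(A)$ be the best value of an option of $j$ whose items lie in $A$. An item $i\in A$ is *essential* for $j$ if $u_j(A\setminus\{i\})<u_j(A)$.

**Lemma 2** ([12, Theorem 1]). *Let a non-empty set $U$ of voters have complete, transitive and monotone preferences over sets of items. For every $K>0$ there is a set $C$ with $q(C)\le K$ such that, for every $D$, at most $32|U|q(D)/K$ voters strictly prefer $D$ to $C$.*

**Proposition 1.** *Let $T$ be a positive integer, $\Gamma=512QT^2$ and $\lambda=1/(2Q\Gamma^Q)$. If $2^T\lambda q_{\min}>2n$, there is a set $A$ such that:*

1. *each $i\in A$ is essential for at least $\lambda q_i$ buyers;*
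2. *for every non-empty $D$, fewer than $q(D)/Q$ buyers have $u_j(A\cup D)>u_j(A)$.*

*Proof.* We classify improvements by the number of existing items they use. For $B\subseteq A$ and $0\le f\le Q-1$, let $G_f(A,B,D)$ be the set of buyers $j$ having an option of value greater than $u_j(A)$ whose item set $o$ satisfies
$$o\subseteq B\cup D,\qquad|o\setminus D|\le f .$$
Put $G_{-1}=\emptyset$. Enlarging the first argument can only shrink $G_f$. Also,
$$G_f(A,A,D)\subseteq G_f(A,B,D)\cup G_{f-1}\big(A,B,D\cup(A\setminus B)\big).\tag{2}$$
Indeed, an option not contained in $B\cup D$ uses an item of $A\setminus B$ outside $D$.

Set $\delta_f=\lambda\Gamma^{f+1}/T$. A *certificate* consists of a set $A$, subsets $A_1,\dots,A_T\subseteq A$, and sets of buyers $J_1,\dots,J_T$, such that
$$|G_f(A,A_t,D)\cap J_t|\le t\,\delta_f\,q(D)\qquad\text{for all }t,f,D.\tag{3}$$
Put $A_0=J_0=\emptyset$, and define
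$$N_t=|\mathcal J\setminus J_t|+\lambda q(A\setminus A_t),\qquad\Phi=T\lambda q(A)+\sum_{t=1}^TN_t .$$
Choose a certificate that minimizes $\Phi$. Taking all sets empty gives $\Phi=Tn$. Hence $\lambda q(A)\le n$ and $N_0\le2n$.

**Every item has enough buyers.** Let $E$ be the set of buyers for whom $i\in A$ is essential. Delete $i$ from $A$ and from every $A_t$, and delete $E$ from every $J_t$. The other buyers keep their utilities, so (3) still holds. The change in $\Phi$ is at most $T|E|-T\lambda q_i$. Minimality gives $|E|\ge\lambda q_i$.

**The numbers $N_t$ decrease geometrically.** Fix $t\in\{1,\dots,T\}$ and let $R=A\setminus A_{t-1}$. We construct a competing certificate.

First, we isolate the buyers whose demand is created by $R$. Let $X_0=\emptyset$. For $f\ge1$, write $\beta=T\delta_{f-1}$ and
$$H(D)=G_{f-1}(A,A_{t-1},D\cup R)\cap J_{t-1}.$$
This set grows with $D$, and (3) gives $|H(D)|\le\beta q(D)+\beta q(R)$.

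Let $D^*$ maximize $|H(D)|-2\beta q(D)$, and put $X_f=H(D^*)$. The maximum is non-negative, so $2\beta q(D^*)\le\beta q(D^*)+\beta q(R)$. Thus $q(D^*)\le q(R)$, and
$$|X_f|\le2T\delta_{f-1}\,q(R).\tag{4}$$
Maximality also gives, for every $D$,
$$|H(D)\setminus X_f|\le|H(D\cup D^*)|-|H(D^*)|\le2\beta q(D)\le\tfrac12\delta_f\,q(D).\tag{5}$$

Next, for each $f$, let $U_f=(\mathcal J\setminus J_{t-1})\cup X_f$. Apply Lemma 2 to $U_f$, with preferences $u_j(A\cup\cdot)$ and $K=64|U_f|/\delta_f$. Call the resulting set $C_f$, taking $C_f=\emptyset$ if $U_f$ is empty.

Let $A'=A\cup\bigcup_fC_f$. Keep $(A_s,J_s)$ for $s<t$, and replace it by $(A,\mathcal J)$ for $s\ge t$.

Condition (3) persists for $s<t$. For $s\ge t$, we count the buyers in $G_f(A',A,D)$.

- Those in $U_f$ have $u_j(A\cup D)>u_j(A')\ge u_j(A\cup C_f)$. By Lemma 2, there are at most $\frac12\delta_fq(D)$ of them.
- The others lie in $J_{t-1}\setminus X_f$. By (2), (3) and (5), there are at most $(t-1)\delta_fq(D)+\frac12\delta_fq(D)$ of them.

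The total is at most $t\delta_fq(D)$, so we have a certificate with set $A'$.

Let $c=\lambda q(A'\setminus A)$. Each $N_s$ with $1\le s<t$ increases by $c$, and each $N_s$ with $s\ge t$ becomes $c$. Thus $\Phi$ changes by $2Tc-\sum_{s\ge t}N_s$. Minimality and (4) yield
$$N_t\le2Tc\le128T\lambda\sum_{f=0}^{Q-1}\frac{|U_f|}{\delta_f}\le\frac{128QT^2}{\Gamma}|\mathcal J\setminus J_{t-1}|+\frac{256QT^2}{\Gamma}\lambda q(R)\le\frac{N_{t-1}}2 .$$

**No set of new items has enough support.** We now have $N_T\le2n/2^T<\lambda q_{\min}$. Hence $A_T=A$ and $|\mathcal J\setminus J_T|<q_{\min}/(2Q)$.

A buyer with $u_j(A\cup D)>u_j(A)$ has an improving option that meets $D$, so she belongs to $G_{Q-1}(A,A,D)$. Since $T\delta_{Q-1}=1/(2Q)$, condition (3) shows that there are fewer than $q(D)/(2Q)+q_{\min}/(2Q)\le q(D)/Q$ such buyers. ∎

*Proof of the upper bound in Theorem 2.* Create an item $(k,x)$ of cost $x$ for every product $k$ and every $x\in\{1,\dots,n\}$. An option of buyer $j$ is a bundle $b$ together with volumes $x_k\in\{0,\dots,n\}$ for $k\in b$. Its value is $r_j(b)-\sum_{k\in b}p_k(x_k)$, and it requires the items $(k,x_k)$ with $x_k\ge1$.

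For fixed $Q$, Proposition 1 applies with $T=O(\log n)$. Credit product $k$ with the largest $x_k$ such that $(k,x_k)\in A$, or with 0 if there is none. Give every buyer a best bundle at the resulting prices. Her utility is $u_j(A)$.

Every buyer for whom $(k,x_k)$ is essential buys $k$. Hence $z_k\ge\lambda x_k$, and we have an $\alpha$-agreement with $\alpha=1/\lambda=O(\log^{2Q}n)$.

Suppose that a profitable deviation produces volumes $z'_k$. Let
$$D=\{(k,z'_k):p_k(z'_k)<p_k(x_k)\}.$$
This set is non-empty, because nobody can gain at unchanged prices. Everyone who buys one of these products after the deviation has $u_j(A\cup D)>u_j(A)$. For members of the coalition this holds by assumption, and for the others their bundle has become cheaper.

Each buyer purchases at most $Q$ products, so there are at least $q(D)/Q$ such buyers. This contradicts Proposition 1. ∎

### 4.2. Lower bounds

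A *guarded system* has finitely many items, with positive integer quotas $q_i$, and finitely many agents. Each agent strictly ranks her acceptable items. She may also have one *guard*, which is an item not on her list.

Given a set $W$ of items, an agent is *active* if she has no guard or her guard lies in $W$. Each active agent picks her favorite acceptable item in $W$, if there is one. We call $W$ *$\beta$-balanced* if:

- **(B1)** each $i\in W$ is picked by at least $q_i$ agents;
- **(B2)** each $i\notin W$ would be picked from $W\cup\{i\}$ by fewer than $\beta q_i$ of the agents active under $W$.

The system is *$h$-light* if each item $i$ guards at most $q_i/h$ agents. Its *size* is the number of agents plus the sum of the quotas.

**Lemma 3.** *Let $\alpha$ be a positive integer. Suppose that an $h$-light system of size $n$ has no $2\alpha$-balanced set. In each of the following cases, some threshold market with at most $n$ buyers has no price-stable $\alpha$-agreement:*

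*(a) $h\ge1$, with $Q=2$ and thresholds $2\alpha q_i$;*

*(b) $h\ge2\alpha$, with $Q=1$.*

*Proof.* In both cases, item $i$ becomes a product with threshold $2\alpha q_i$, and the agents become buyers. Suppose that a price-stable $\alpha$-agreement exists, and let $W$ be the set of open items. We show that $W$ is $2\alpha$-balanced.

(a) An agent with guard $e$ replaces each acceptable item $i$ by the bundle $\{e,i\}$. Unguarded agents keep their singletons. By (F1), purchases correspond to the picks under $W$. By (F2), an open item $i$ has at least $2q_i$ buyers, of whom at most $q_i$ buy it as their guard. This gives (B1), and (F3) gives (B2).

(b) For each item $i$, add a product $i'$ with threshold $q_i$, and $q_i$ new buyers who rank $i$ above $i'$. Agents guarded by $i$ put $i'$ at the top of their lists.

If $i$ is closed, (F3) forces $i'$ to be open. If $i$ is open, then $i'$ has at most $q_i/(2\alpha)$ buyers, so (F2) forces it to be closed. Thus the original agents who do not buy an added product are exactly the active ones.

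An open item $i$ has at least $2q_i$ buyers, of whom $q_i$ are new. Again (B1) and (B2) follow. ∎

**Proposition 2.** *For all integers $\beta\ge2$ and $h\ge1$, there is an $h$-light system of size $\exp(O(\beta^2h^2\log\beta))$ with no $\beta$-balanced set.*

*Proof.* The system is built on a tree. When many items are offered in one subtree, new demand appears in the next subtree. We will find a path along which unserved demand accumulates at every level.

Set
$$q=4\beta h^2,\qquad\tau=4\beta h,\qquad T=2\beta q,\qquad L_t=2^{T-t}\quad(0\le t\le T).$$
Take a complete ordered tree of depth $T$ in which each internal node has $2\beta$ children. There are two kinds of items and two kinds of agents.

- **Main items.** For each leaf $x$ and each $\ell\in\{0,\dots,L_0-1\}$, there is an item $(x,\ell)$ with quota $q$.
- **Gates.** Each node of depth $t$ has a gate, which is an item with quota $2hL_t$.
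- **Counters.** Each main item $(x,\ell)$ guards $\tau$ agents. They rank the gates on the path from the root to $x$, with the root first.
- **Shoppers.** Each node $u$ of depth $t\ge1$ has one agent for each residue $r$ modulo $L_t$. She accepts, in any order, the items $(x,\ell)$ with $x$ in the subtree of $u$ and $\ell\equiv r\pmod{L_t}$.

The shoppers of a node are guarded by the gate of its immediate left sibling. A first child instead inherits the guard of its parent, and the root has no guard.

A gate of depth $t$ guards at most $L_t+\dots+L_T<2L_t$ agents, and a main item guards $q/h$ agents. So the system is $h$-light. Its size is $\exp(O(T\log\beta))$, as required.

Suppose that $W$ is $\beta$-balanced. Call its items open, and let $n_u$ be the number of open main items in the subtree of $u$.

**The root gate is closed.** Otherwise every active counter picks it, and (B1) closes all other gates. Only the shoppers on the leftmost path are then active, and there are fewer than $L_0$ of them. Fewer than $L_0/q$ main items are open, so fewer than $L_0/h$ counters are active. This is below the quota $2hL_0$ of the root gate.

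**There is a path of closed gates.** Suppose that the gates of a node $u$ of depth $t$ and of all its ancestors are closed. All $\tau n_u$ active counters from its subtree would pick its gate. By (B2),
$$\tau n_u<2\beta hL_t,\qquad\text{that is,}\qquad n_u<L_t/2.\tag{6}$$
If $u$ is internal and all its children had open gates, (B1) would give $\tau n_u\ge2\beta\cdot2hL_{t+1}=2\beta hL_t$, contradicting (6).

Starting at the root, we can therefore always move to the leftmost child with a closed gate. This gives a path $u_0,u_1,\dots,u_T$.

The shoppers of every $u_t$ with $t\ge1$ are active. If $u_t$ has a left sibling, that sibling's gate is open. Otherwise $u_t$ inherits its parent's guard, which is open or absent by induction.

**A main item violates (B2).** Each open main item is acceptable to at most one shopper of $u_t$. By (6), more than half of these shoppers pick nothing.

Choose $\ell$ uniformly from $\{0,\dots,L_0-1\}$. For each $t\ge1$, the shopper of $u_t$ with residue $\ell\bmod L_t$ picks nothing with probability greater than $1/2$. For some $\ell$, therefore, more than $T/2=\beta q$ active shoppers accept $(u_T,\ell)$ and pick nothing. This item is closed and violates (B2). ∎

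*Proof of the lower bounds in Theorem 2.* Let $\alpha\ge2$ be an integer and take $\beta=2\alpha$.

With $h=1$, Proposition 2 and Lemma 3(a) give a market with $Q=2$ and $\exp(O(\alpha^2\log\alpha))$ buyers. With $h=2\alpha$, Lemma 3(b) gives one with $Q=1$ and $\exp(O(\alpha^4\log\alpha))$ buyers. Neither has a price-stable $\alpha$-agreement. Taking the largest $\alpha$ allowed by $n$ gives the two bounds. ∎

### 4.3. One common threshold

The markets above use many different thresholds. We now require all thresholds to be equal.

**Theorem 3.** *Consider threshold markets in which all products have the same threshold.*

*(a) For every $\alpha$, some such market with $Q=2$ has no price-stable $\alpha$-agreement.*

*(b) For every $\alpha<3$, some such market with $Q=1$ has no price-stable $\alpha$-agreement. In fact, there are instances with no $(t,u)$-stable menu and $u/t$ arbitrarily close to 3.*

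*(c) Every such market with $Q=1$ and $g\ge2$ products has a price-stable $\alpha$-agreement with $\alpha=O(\log^2g)$.*

We use a theorem of Anbalagan et al. [1, Theorem 4.4], which rests on work of Haight [11]. With its arcs reversed, it states that for every $N$ there is a finite digraph with no directed cycle of length at most $N$ in which every set of at most $N$ vertices has a common out-neighbor.

*Proof.* (a) Fix integers $\beta,h\ge2$, and let $s=\lceil\beta e^{\beta h}\rceil$. Take such a digraph for $N=2s$, with $m$ vertices. The vertices are the items of a guarded system, all with quota $q=h\cdot m!$.

For each ordering of the vertices, add $sh$ unguarded agents with that ranking. This gives $sq$ unguarded agents. For each vertex $w$ and each ordering, add one agent guarded by $w$, who ranks the out-neighbors of $w$ in that order. The system is $h$-light.

Suppose that $W$ is $\beta$-balanced. Counting active agents gives
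$$q|W|\le sq+q|W|/2,\tag{7}$$
so $|W|\le2s$. Thus $W$ induces an acyclic digraph and has a common out-neighbor $k$. There are no loops, so $k\notin W$.

Exactly $sq/(|W|+1)$ unguarded agents would pick $k$. Hence (B2) gives $|W|+1>s/\beta$.

Order $W$ as $w_1,w_2,\dots$ so that the out-neighbors of $w_i$ in $W$ precede it. At least a fraction $1/i$ of the $q/h$ agents guarded by $w_i$ would pick $k$. The number of agents who would pick $k$ is therefore at least
$$\frac qh\sum_{i=1}^{|W|}\frac1i\ge\frac qh\ln(|W|+1)>\beta q,$$
contradicting (B2). Now apply Lemma 3(a) with $\beta=2\lceil\alpha\rceil$ and $h=2$.

(b) Fix an integer $R\ge3$. Take the system of (a) with $\beta=3R$ and $h=2R$, and put
$$t=(R+1)q,\qquad u=3(R-1)q .$$
All products have threshold $u$, and $\alpha=u/t$. Keep the vertices as products and the unguarded agents as buyers.

For each vertex $w$, add $R$ auxiliary products $c_r$, indexed modulo $R$. For each $r$, add the following buyers:

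- $2q$ buyers with ranking $c_r,c_{r+1},\dots,c_{r-1}$;
- $q$ buyers who rank $w$ first and then use that ranking;
- a copy of the $m!$ agents guarded by $w$, who put all auxiliary products of $w$ except $c_r$ ahead of their original lists.

The copies replace the original guarded agents. There are $R\cdot m!=q/2$ copied buyers for each $w$. Suppose that (F1)–(F3) hold, and let $W$ be the set of open vertices.

If $w$ is closed, at least two of its auxiliary products are open. Indeed, if none is open, each attracts at least $3Rq\ge u$ buyers. If only $c_r$ is open, then $c_{r-1}$ attracts at least $3(R-1)q=u$ buyers. Hence all copied buyers of a closed vertex buy auxiliary products.

If $w$ is open, its auxiliary products have at most $2Rq+q/2<2t$ buyers, so at most one is open. At least one complete copy of its guarded agents then has no acceptable open auxiliary product, and chooses as in (a).

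An open vertex has at least $t-Rq=q$ buyers among the unguarded agents and the copies attached to open vertices. Thus (7) holds. By (F3), a closed vertex attracts fewer than $u<\beta q$ buyers. The calculation in (a) now gives the same contradiction. Finally, $u/t\to3$ as $R\to\infty$.

(c) Let $a$ be the common threshold. Discard buyers with empty lists, and fix a first choice for each other buyer. Open every product that is the first choice of at least $a$ buyers, and serve those buyers. Fewer than $ga$ buyers remain.

Apply Proposition 1 to the remaining buyers and products, with $Q=1$ and item costs $a$. A product already opened gives an option that requires no item. The hypothesis holds with $T=O(\log g)$.

Open the resulting set as well, and give each remaining buyer a favorite open product on her list, if any. Every open product has at least $\lambda a$ buyers, and no closed product attracts $a$ buyers. The agreement is therefore price-stable with $\alpha=1/\lambda=O(\log^2g)$. ∎

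## 5. Conclusions

A coordinator cannot guarantee a stable group purchase by negotiating a fixed percentage reduction of the volume thresholds. For bounded bundles, however, the required factor grows only polylogarithmically with the number of buyers. With side payments, its exact order is $\log n$ for bounded bundles and $\log^2n$ for bundles of polynomial size, and stability costs none of the optimal CCF surplus.

Three questions remain. The exact exponent in Theorem 2 is unknown, and we do not know whether it must grow with $Q$. For single products with one common threshold, we have not decided whether a constant factor suffices. Finally, it would be useful to compute the smallest sufficient concession for a given market, for example by adding stability cuts to the formulations of [6].
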